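\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Claim}{Claim}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\Box$\medskip}
\newcommand\E{\mathbf{E}}
\newcommand\cC{\mathcal{C}}
\newcommand\cH{\mathcal{H}}
\newcommand\one{\mathbf{1}}
\newcommand\ket[1]{|#1\rangle}

\begin{document}
\title{Quantum protocols for sampling correlated strategies against coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerenidis and Zhang showed that two players can replace the mediator of a correlated equilibrium by quantum communication, provided that each may afterwards reject the play and reduce all payoffs to zero. For $n$ players they suggest that each coin be flipped by two representatives, one for each side. A representative, however, can be bribed. Which coalitions can the sampling withstand? We study this question in their model, with private channels, computationally unbounded players, and side payments within a coalition.

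We show that every distribution whose outcomes all have the same total payoff can be sampled, to any accuracy, so that no coalition of at most $n/2$ players gains more than $\varepsilon$. For some games this becomes impossible as soon as larger coalitions are allowed. With classical communication it already fails for coalitions of exactly $n/2$ players.

We then measure the power of larger coalitions. For dice rolling with one honest player, we attain the multiparty Kitaev bound in the limit, for any number of players and faces. In particular, the optimal cheating probability of an $n$-party quantum coin is $2^{-1/n}$. For $m$ coalitions with arbitrary nonnegative objectives known in advance, we show that Kitaev's inequalities are tight up to a factor $4m$. Thus, for fixed $n$, the best protocol for protecting a given event of probability $\rho$ lets $t<n$ players force it with probability $\Theta(\rho^{1/\lfloor n/(n-t)\rfloor})$.

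Our main tool is Mochon's weak coin flip, run between two virtual representatives.
\end{abstract}

\section{Introduction}

A correlated equilibrium can divide the gains of a game more fairly than any Nash equilibrium, but somebody has to draw the joint strategy. Kerenidis and Zhang \cite{KZ11} let two players draw it themselves. The players choose it bit by bit with quantum weak coin flipping \cite{Moc07}, play the game, and then each accept or reject the play. A rejection gives everybody payoff zero. Honest behavior is an approximate Nash equilibrium of this extended game. Their paper closes with a remark on more players: for each bit, those who prefer 0 and those who prefer 1 each appoint a representative, and the two representatives flip the coin.

That remark concerns deviations by a single player. To see what coalitions change, consider four players who must agree on one of two projects.
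\begin{center}
\begin{tabular}{|l|c|}
\hline
Joint strategy & Payoffs \\ \hline
everybody plays 0 & $(1,0,0,0)$ \\ \hline
everybody plays 1 & $(0,1/3,1/3,1/3)$ \\ \hline
anything else & $(0,0,0,0)$ \\ \hline
\end{tabular}
\end{center}
A fair coin between the projects is a correlated equilibrium. If Player 2 represents the second side, then Players 1 and 2 together expect $2/3$. They get $1$ if Player 2 throws the flip, and they can share the difference. Players 3 and 4 are no better as representatives. Nor can we appeal to an honest majority, since half of the players are colluding. Can this coin be flipped so that no pair profits?

Earlier work does not cover this case. With an honest majority and broadcast, secure computation can replace the mediator, classically \cite{RB89} or quantumly \cite{BCGHS06}. Coin tossing against profit-seeking coalitions without an honest majority has been studied under computational assumptions \cite{CGLPS18,WAS22,TSW24,ZW25}, and impossibility results for classical statistical security with $t\ge n/2$ colluding players appear in \cite{LMRT26}. (That line of work has no rejection stage, so its bounds are not directly comparable to ours.) On the quantum side, Aharon and Silman \cite{AS10} handle all coalitions for one particular task, the choice of a single winner.

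We show that the coin above can be flipped, and that half of the players is the threshold in general.

\begin{Thm}[threshold case]
Let $1\le t<n$. If $t\le n/2$, then for every $n$-player game and every distribution $p$ with constant total payoff on its support, there is an extended game in which honest behavior gives approximately the payoffs of $p$ and no $t$ or fewer players can raise their total payoff by more than $\varepsilon$. This fails for some game if $t>n/2$. With classical communication it fails for some game if $t\ge n/2$.
\end{Thm}

The condition on $p$ holds in every constant-sum game, and for every distribution that maximizes the total payoff. Without side payments it can be dropped (Corollary~\ref{cor:strong}). The full statement in Section~\ref{sec:game} treats arbitrary families of coalitions.

The idea is to make the two representatives virtual. A set of players can emulate a party that behaves honestly whenever the honest players form a member of a given intersecting family. In the example, the second side is represented by the majority of Players 2, 3 and 4. Emulation through majority formulas is due to Hirt and Maurer \cite{HM00}, and computing on shared quantum data goes back to \cite{CGS02,BCGHS06}. Our observation is that weak coin flipping lets us use two unrelated families, one for each outcome, whereas an emulated mediator has to serve both outcomes with one family. This turns out to characterize the multiparty weak coins of arbitrarily small bias (Claim~\ref{cl:coin}).

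Above the threshold we ask how much a coalition can obtain. Let us compare our two answers with what was known. For a coin with $g$ honest players out of $n$, Ambainis, Buhrman, Dodis and R\"ohrig \cite{ABDR04} extended Kitaev's lower bound and showed that the optimal cheating probability is $1-\Theta(g/n)$. Aharon and Silman \cite{AS10} matched the lower bound for one honest player among $2k$, for dice whose number of faces is a $k$-th power, and left the general case open. Theorem~\ref{thm:dice} settles it, including all asymmetric tradeoffs. It shows that the optimum for a fair $N$-sided die is $N^{-g/n}$ whenever $g$ divides $n$.

One might expect the exponent $g/n$ for every $g$. Indeed, when all messages are classical and public, some $n-g$ players can always force an event of probability $\rho$ with probability at least $\rho^{g/n}$ \cite{GGL98}; see \cite{GVZ06} for more on that model. With private channels and an event known in advance, we show that the right exponent is $1/\lfloor n/g\rfloor$. Up to a constant factor, two honest players out of five are then as good as one out of two. This is a case of Theorem~\ref{thm:general}, which treats arbitrary coalitions and objectives. Its protocol is classical, and its lower bound holds for quantum protocols.

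Three remarks delimit these results. First, the equilibria rely on the rejection stage, as in \cite{KZ11}, and we do not claim that rejecting is sequentially rational. Second, we make no claim of efficiency; weak coin flipping with bias $\varepsilon$ already needs $\exp(\Omega(1/\sqrt\varepsilon))$ rounds \cite{Mil20}. Third, we do not determine the exact cheating probability of a coin when $g<n/2$ does not divide $n$, nor the threshold for coalitions without side payments.

\section{Preliminaries}

\subsection{Game Theory}

A game $G$ has players $[n]=\{1,\dots,n\}$, a finite set $S=S_1\times\dots\times S_n$ of joint strategies, and payoffs $u_i:S\to[0,1]$. A \emph{coalition} is a nonempty proper subset $C$ of $[n]$. Its members can pay each other, so it maximizes $u_C=\sum_{i\in C}u_i$. A deviating coalition acts as a single machine.

\begin{Def}
A strategy profile is an \emph{$\varepsilon$-equilibrium against} a family $\cC$ of coalitions if no $C\in\cC$ can raise the expectation of $u_C$ by more than $\varepsilon$ by deviating.
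\end{Def}

\begin{Def}
The family $\cC$ is \emph{admissible} if any two of its members whose union is $[n]$ are disjoint. A family of nonempty sets is \emph{intersecting} if no two of its members are disjoint.
\end{Def}

For $1\le t<n$, the coalitions of size at most $t$ form an admissible family if and only if $t\le n/2$. Two of them have union $[n]$ if and only if $t\ge n/2$.

\subsection{Cryptography}

A \emph{protocol} has finitely many steps on a fixed schedule. In each step one party applies a quantum operation to its registers and sends one register to another party, over a private authenticated channel. Registers are finite-dimensional. There are no simultaneous messages, no broadcast channel and no shared initial state. At the end each party outputs either an element of a finite set $X$ or the symbol $\bot$. In a classical protocol the parties hold and send only classical data.

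Let $p_h(x)$ be the probability that all parties output $x$ when all are honest. The protocol \emph{$\varepsilon$-samples} $p$ if $\|p_h-p\|_1\le\varepsilon$, and \emph{samples $p$ exactly} if $p_h=p$.

An \emph{attack} on a nonempty set $H$ of honest parties replaces all other parties by one arbitrary quantum machine. For $f:X\to[0,\infty)$ define
\[
V_H(f)=\sup_{\text{attacks on }H}\ \sum_{x\in X}f(x)\Pr[\text{all parties in $H$ output }x].
\]
In particular $V_H(\one_x)$ is the probability with which the outcome $x$ can be forced. Handing an honest party to the attacker can only increase $V_H(f)$.

\begin{Def}
Let $p$ be a distribution on $S$ with support $X$. An \emph{$\varepsilon$-Correlated Strategy Sampling procedure} for $p$ against $\cC$ is a protocol that $\varepsilon$-samples $p$ and satisfies $V_{[n]\setminus C}(u_C)\le\E_p[u_C]+\varepsilon$ for all $C\in\cC$.
\end{Def}

The two-player definition in \cite{KZ11} also bounds the loss of the honest player. We do not require this.

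\begin{Prop}[\cite{Moc07,ACGKM16,CK09}]\label{prop:wcf}
Let $\pi_0,\pi_1>0$ have sum 1, and let $\eta>0$. There is a quantum protocol for two parties $v_0,v_1$ that samples $\pi$ exactly and has $V_{\{v_b\}}(\one_b)\le\pi_b+\eta$ for $b=0,1$.
\end{Prop}

Here $v_b$ is the party that loses on outcome $b$. The unbalanced protocol of \cite{CK09} approximates $\pi$ arbitrarily well. To make it exact, the winner of the outcome that is too likely concedes with a small probability.

Our quantum lower bounds use Kitaev's inequality. Its multiparty form for indicator functions is in \cite{ABDR04}. We include the short proof of the form that we need.

\begin{Prop}\label{prop:kitaev}
For every protocol, all pairwise disjoint nonempty sets $H_1,\dots,H_r$ and all $f_1,\dots,f_r\ge0$,
\[
\prod_{j=1}^r V_{H_j}(f_j)\ \ge\ \sum_x p_h(x)\prod_{j=1}^r f_j(x).
\]
\end{Prop}

\begin{proof}
Scale so that $f_j\le1$. Regard $H_j$ as one machine, which accepts with probability $f_j(x)$ if all its members output $x$, and never accepts otherwise. Let $A_j\succeq0$ be the Choi operator of its accepting branch. Gutoski and Watrous \cite{GW07} prove that the largest probability with which an interactive machine can be made to accept is the least $c$ such that $A_j\preceq cB_j$, for the Choi operator $B_j$ of some trace-preserving machine with the same message schedule. Hence $A_j\preceq V_{H_j}(f_j)B_j$ for such a $B_j$.

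Let $B_0$ describe the remaining parties, with their outputs discarded. The probability that all $r$ machines accept in an honest run is $\langle\Omega|B_0\otimes A_1\otimes\dots\otimes A_r|\Omega\rangle$, where $\Omega$ consists of one unnormalized maximally entangled vector for each message between different machines. This probability is at least the right side of the inequality. If every $A_j$ is replaced by $B_j$, the expression equals 1, since trace-preserving machines are then run together on a common schedule. The inequality follows.
\end{proof}

\section{The extended game}\label{sec:game}

We use the three stages of \cite{KZ11}. An extended game is specified by $G$ and by a schedule of messages.

\begin{center}
\fbox{\begin{minipage}{6in}
\textbf{Extended Game $Q$}
\begin{enumerate}
\item \textbf{Communication Stage}: The players exchange private messages according to the schedule.
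\item \textbf{Game Stage}: They play $G$, and everybody sees the joint strategy $s$ that was played.
\item \textbf{Checking Stage}: One after another, they announce Accept or Reject. The payoffs are $u_i(s)$ if all accept, and 0 otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

We say that $p$ is \emph{implementable against} $\cC$ if, for all $\varepsilon,\delta>0$, some extended game has an $\varepsilon$-equilibrium against $\cC$ in which each player $i$ expects at least $\E_p[u_i]-\delta$. Here is the main theorem in full.

\setcounter{Thm}{0}
\begin{Thm}\label{thm:main}
Let $\cC$ be a family of coalitions in $[n]$.
\begin{enumerate}
\item[(a)] If $\cC$ is admissible, then in every game, every distribution with constant total payoff on its support is implementable against $\cC$.
\item[(b)] If $\cC$ is not admissible, then some such distribution in some game is not implementable against $\cC$.
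\item[(c)] If two members of $\cC$ have union $[n]$, then some such distribution in some game is not implementable against $\cC$ with classical communication.
\end{enumerate}
In (b) and (c) the distribution is a fair lottery between two pure Nash equilibria of maximum total payoff, and implementation fails for $\varepsilon=\delta=1/100$.
\end{Thm}

\begin{proof}
(a) In Section~\ref{sec:sampling} we construct an $\eta$-Correlated Strategy Sampling procedure against $\cC$, for every $\eta>0$. Each player runs it, plays his coordinate of his output (any move if the output is $\bot$), and accepts if and only if the joint strategy played equals his output. Player $i$ then expects at least $\E_p[u_i]-\eta$. A deviating coalition $C$ is paid only if the joint strategy played is the output of every honest player. So it expects at most $V_{[n]\setminus C}(u_C)\le\E_p[u_C]+\eta$, and gains at most $(n+1)\eta$. Take $\eta$ small enough.

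For (b) and (c), let $C,C'\in\cC$ have union $[n]$. Both are proper subsets, so we can pick $j\in C\setminus C'$ and $k\in C'\setminus C$. Each player has moves 0 and 1, and all payoffs not specified below are zero. Let $p$ be the fair lottery between the two unanimous joint strategies. Suppose that $\sigma$ is an equilibrium as required, with $\varepsilon=\delta=1/100$.

Call a player \emph{ready for $b$} if he moves $b$ and would accept after seeing everybody move $b$ and all earlier players accept. He can determine this privately at the end of the Communication Stage, by running his strategy on that history. Let $a_b$ be the probability under $\sigma$ that all players are ready for $b$. It equals the probability that all play $b$ and accept.

(b) Choose $C,C'$ to have a common member $i$. Unanimous 0 pays $1$ to player $i$, and unanimous 1 pays $1/2$ to each of $j$ and $k$. Both coalitions thus have the objective $f(0)=1$, $f(1)=1/2$. The required payoffs give $a_0\ge1/2-\delta$ and $a_1\ge1/2-2\delta$. Under $\sigma$ each of the two coalitions earns $a_0+a_1/2\le1-a_1/2\le3/4+\delta$.

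Define a protocol as follows. The players run the Communication Stage of $\sigma$, and then $i$ sends his intended move to everybody. A player outputs $b$ if he is ready for $b$ and the announced move is $b$, and outputs $\bot$ otherwise. Thus $p_h(b)=a_b$. An attack on $[n]\setminus C$ gives a deviation of $C$ that is worth at least as much: the coalition runs the attack, keeps the last messages of $i$ to itself, plays the bit addressed to one fixed honest player, and accepts. The same holds for $C'$. The two honest sets are disjoint, so Proposition~\ref{prop:kitaev} gives
\[
(3/4+\delta+\varepsilon)^2\ \ge\ a_0+a_1/4\ \ge\ 5/8-3\delta/2 .
\]
This says $0.5929\ge0.61$, a contradiction.

(c) Unanimous 0 pays 1 to $j$, and unanimous 1 pays 1 to $k$. Then $a_0,a_1\in[1/2-\delta,1/2+\delta]$. We use the standard argument against classical coin flipping (see \cite{HW11}). Call the set $C$ Alice and its complement Bob. Let $E_A$ be the event that some player of Alice is not ready for 1, and $E_B$ the event that some player of Bob is not ready for 0. Under $\sigma$ we have $\Pr[E_A\cap E_B]\le1-a_0-a_1\le2\delta$.

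Consider the tree of transcripts between Alice and Bob that have positive probability under $\sigma$. Let $\alpha(w)$ be the least probability of $E_B$ that Alice can achieve from transcript $w$ while staying in this tree. Define $\beta(w)$ likewise for Bob and $E_A$. We claim that $\alpha(w)\beta(w)\le\Pr[E_A\cap E_B\mid w]$. At a complete transcript the private states of the two sides are independent, so equality holds. Where Alice speaks, $\alpha$ is the minimum over the children and $\beta$ is the average, so the claim follows by backward induction. Bob's turns are symmetric.

At the root, $\alpha$ or $\beta$ is therefore at most $\sqrt{2\delta}$. In the first case Alice plays 0 and accepts, and $C$ earns at least $1-\sqrt{2\delta}>0.85$. In the second case Bob, who is contained in $C'$, does the same with 1. Under $\sigma$ each of these coalitions earns at most $0.51$, a contradiction.
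\end{proof}

If coalition members cannot pay each other, we get the payoffs of an arbitrary distribution, and in particular of any correlated equilibrium.

\begin{Cor}\label{cor:strong}
For every game, every distribution $p$ on $S$ and all $\varepsilon,\delta>0$, some extended game has a strategy profile that pays each player $i$ at least $\E_p[u_i]-\delta$, and from which no coalition of at most $n/2$ players can deviate so that every member gains more than $\varepsilon$.
\end{Cor}

\begin{proof}
Let $p'$ maximize the expected total payoff subject to $\E_{p'}[u_i]\ge\E_p[u_i]$ for all $i$. By linear programming duality there are $\mu_i\ge0$ such that $p'$ maximizes the expectation of $\sum_i(1+\mu_i)u_i$ over all distributions. This function is therefore constant on the support of $p'$. Rescale the weights $1+\mu_i$ to $\theta_i\in(0,1]$. Apply Theorem~\ref{thm:main}(a) to $p'$ and the payoffs $\theta_iu_i$, with errors $\varepsilon\min_i\theta_i$ and $\delta\min_i\theta_i$.
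\end{proof}

\section{The Correlated Strategy Sampling procedure}\label{sec:sampling}

The basic step is a coin in which a family $\cH_b$ of honest sets is protected against the outcome $b$.

\begin{Claim}\label{cl:coin}
Let $\pi_0,\pi_1>0$ have sum 1, and let $\cH_0,\cH_1$ be families of nonempty subsets of $[n]$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta>0$, some $n$-player protocol $\eta$-samples $\pi$ and has $V_H(\one_b)\le\pi_b+\eta$ for both $b$ and all $H\in\cH_b$.
\item[(ii)] Each of $\cH_0$ and $\cH_1$ is intersecting.
\end{enumerate}
If each family has a player common to all its members, the protocol can sample $\pi$ exactly.
\end{Claim}

We prove the Claim in Section~\ref{sec:coin}. To combine such coins we need some notation. A \emph{plan} for $p$ is a finite binary tree in which each internal node $w$ has children $w0,w1$, reached with positive probabilities $\pi_{w0},\pi_{w1}$ of sum 1. The leaves carry labels in $X$, and the random walk from the root ends at a label distributed as $p$.

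A \emph{guarantee} is a triple $(H,f,\phi)$ of an honest set, an objective $f\ge0$, and a nonnegative function $\phi$ on the nodes, such that
\[
\phi(w)=\pi_{w0}\phi(w0)+\pi_{w1}\phi(w1)\ \text{ at internal nodes},\qquad \phi(w)\ge f(x)\ \text{ at leaves labeled $x$}.
\]
Given finitely many guarantees, let $\cH_{wb}$ consist of the sets $H$ of those guarantees with $\phi(wb)>\phi(w\bar b)$, where $\bar b=1-b$. The guarantees are \emph{compatible} if every $\cH_{wb}$ is intersecting.

\begin{center}
\fbox{\begin{minipage}{6in}
\textbf{Sampling Protocol}

\smallskip
\textbf{Input}: A plan for $p$, compatible guarantees, and $\eta>0$.
\begin{enumerate}
\item Every player starts at the root.
\item The internal nodes $w$ are treated in turn, parents before children. The players who are at $w$ run the coin of Claim~\ref{cl:coin} for $\pi_{w0},\pi_{w1},\cH_{w0},\cH_{w1}$ and $\eta$ on fresh registers. A player who obtains $b$ moves to $wb$, and one who obtains $\bot$ leaves the tree. Players who are not at $w$ send default messages and ignore what they receive.
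\item Each player tells everybody which leaf he reached. He outputs its label if all reports name his own leaf, and $\bot$ otherwise.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Analysis}
As $\eta\to0$, the honest distribution tends to $p$. It equals $p$ if all coins are exact.

Fix a guarantee $(H,f,\phi)$ and an attack on $H$. Let $q(w)$ be the probability that all members of $H$ reach $w$. Clearly $q(w0)+q(w1)\le q(w)$. Conditioned on their reaching $w$, the coin at $w$ is run on fresh registers against an attacker with some initial state of its own. Hence $q(wb)\le(\pi_{wb}+\eta)q(w)$ whenever $H\in\cH_{wb}$. Choose $b$ with $\phi(wb)\ge\phi(w\bar b)$. Either these two values are equal or $H\in\cH_{wb}$, so
\begin{align*}
q(w0)\phi(w0)+q(w1)\phi(w1)&\le q(w)\phi(w\bar b)+q(wb)\big(\phi(wb)-\phi(w\bar b)\big)\\
&\le q(w)\big(\phi(w)+\eta\max\phi\big).
\end{align*}
The members of $H$ all output $x$ only if they reach a common leaf labeled $x$. Summing over the internal nodes of a plan of depth $d$ gives
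\begin{equation}\label{eq:plan}
V_H(f)\le\phi(\text{root})+d\,\eta\max\phi .
\end{equation}

Now let $\cC$ be admissible and let the total payoff be constant on the support of $p$. Take any plan for $p$. For $C\in\cC$ take the guarantee $([n]\setminus C,u_C,\phi_C)$, where $\phi_C(w)$ is the expectation of $u_C$ for the walk started at $w$. Suppose that $[n]\setminus C$ and $[n]\setminus C'$ are disjoint members of $\cH_{wb}$. Then $C\cup C'=[n]$, so $C$ and $C'$ partition $[n]$, and $\phi_C+\phi_{C'}$ is constant. But both terms are larger at $wb$ than at $w\bar b$, a contradiction. So the guarantees are compatible, and (\ref{eq:plan}) gives the procedure used in Theorem~\ref{thm:main}(a).

\subsection{Proof of Claim \ref{cl:coin}}\label{sec:coin}

If $\cH_b$ has two disjoint members, then (i) and Proposition~\ref{prop:kitaev} give $(\pi_b+\eta)^2\ge\pi_b-\eta$, which is false for small $\eta$. For the converse we replace one party by a committee of three.

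\begin{Claim}\label{cl:split}
Let $\Pi$ be a protocol with a party $v$, and let $\eta>0$. There is a protocol $\Pi'$, in which $v$ is replaced by three parties $v^1,v^2,v^3$, with the following properties. Its honest distribution is within $\eta$ of that of $\Pi$. Given an honest set $H'$ for $\Pi'$, form $H$ by deleting the three new parties and inserting $v$ if at least two of them were in $H'$. If $H\neq\emptyset$, then $V^{\Pi'}_{H'}(f)\le V^{\Pi}_H(f)+\eta$ for all $f:X\to[0,1]$.
\end{Claim}

As in \cite{HM00}, for every intersecting family $\cH$ there is a formula of three-input majority gates, with leaves labeled by players, that is true on the indicator vector of every $H\in\cH$. If the members have a common player, as they do when $|\cH|\le2$, a single leaf suffices. Otherwise choose three members, and take the majority of formulas for the three families obtained by omitting one of them. Every member of $\cH$ satisfies at least two of these formulas.

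Start with the $n$ players and two extra parties $v_0,v_1$. The extra parties run Proposition~\ref{prop:wcf}, and $v_0$ sends its result to the players, who output it. Put $v_b$ at the root of the formula for $\cH_b$, and apply Claim~\ref{cl:split} at every gate of both formulas, from the top down. Each extra party is now a leaf, and the player who labels that leaf runs it. A player outputs $b$ if all of his roles output $b$, and $\bot$ otherwise.

An attack on $H\in\cH_b$ is an attack on the set of roles of the members of $H$. The formula for $\cH_b$ is true on $H$, so undoing the replacements leads to an honest set that contains $v_b$. Thus $V_H(\one_b)$ is at most $\pi_b$ plus the sum of the errors. The number of replacements depends only on the formulas, so this sum can be made arbitrarily small. If both formulas are single leaves, no replacement is made and $\pi$ is sampled exactly.

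\subsection{Proof of Claim \ref{cl:split}}

The ingredients are standard in multiparty quantum computation \cite{CGS02,BCGHS06}. Since a party may output $\bot$, it is enough to detect cheating, and this allows a short direct proof.

\paragraph{A normal form.}
Embed the registers and messages of $v$ in qutrits, and purify its operations. Then $v$ applies unitaries and exchanges qutrits. After the last step of $\Pi$ it measures its qutrits in the standard basis and computes its output.

Let $\zeta=e^{2\pi i/9}$ and $\omega=\zeta^3$. The qutrit Clifford group is generated by the shift $\mathsf X$, the Fourier transform $\mathsf F$, the gate $\mathsf P\ket a=\omega^{a^2}\ket a$, and $\mathsf{SUM}\ket{a,y}=\ket{a,y+a}$. Together with $\mathsf T\ket a=\zeta^{a^3}\ket a$ these gates approximate every unitary up to a phase \cite{CAB12}. Replace the unitaries of $v$ by such circuits. This changes the honest distribution and all values $V_H(f)$ by an arbitrarily small amount.

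Implement each $\mathsf T$ by gate teleportation \cite{GC99}: subtract the data qutrit from an ancilla $\mathsf{TF}\ket0$, and measure the ancilla. On result $c$ the data undergoes $\ket a\mapsto3^{-1/2}\zeta^{(a+c)^3}\ket a$. The Clifford correction $\ket a\mapsto\omega^{-a^2c-ac^2}\ket a$ turns this into $3^{-1/2}\mathsf T$, up to a phase. So $c$ is uniform and independent of everything else, and telling it to the attacker changes no value $V_H(f)$.

We may therefore assume that $v$ starts with a fixed pure state $\psi$, and uses only Clifford gates and standard-basis measurements. We may also assume that the attacker is told every measurement result before the final ones.

\paragraph{The code.}
We use the three-qutrit code of Cleve, Gottesman and Lo \cite{CGL99},
\[
\ket a\ \mapsto\ \frac1{\sqrt3}\sum_{c\in\mathbb F_3}\ket{c+a,\ c+2a,\ c+3a}.
\]
The triples that occur are the values of a line of slope $a$. Over all $a$, they are exactly the triples with sum zero. A direct calculation shows that $\mathsf X\otimes\mathsf X^2\otimes I$, $\mathsf F^{\otimes3}$, $\mathsf P^{\otimes3}$ and $\mathsf{SUM}^{\otimes3}$ act on encoded data as $\mathsf X$, $\mathsf F^{-1}$, $\mathsf P^{-1}$ and $\mathsf{SUM}$. So every Clifford gate can be applied by separate operations on the three shares.

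Fix $k\in\{1,2,3\}$. The two values other than the $k$-th determine the slope of the line and its $k$-th value. Relabel the two corresponding shares accordingly, as registers $L$ (slope) and $D$ (missing value). The encoding becomes
\[
\ket a\mapsto\ket a_L\ket\Phi_{D,k},\qquad \ket\Phi=3^{-1/2}\sum_y\ket{y,y}.
\]
We use the same notation for several encoded qutrits. Suppose that a unitary $W$ on $LD$ and a unitary $W_k$ on share $k$ together act as $U$ on the code. Moving $W_k$ across $\Phi$, which has full Schmidt rank, gives $W(I\otimes W_k^{T})=U\otimes I$. Hence
\begin{equation}\label{eq:product}
W=U_L\otimes(\overline{W_k})_D
\end{equation}
on the whole space of the two shares, whatever has been done to share $k$.

\paragraph{The protocol $\Pi'$.}
Party $v^k$ holds the $k$-th share of every qutrit of $v$. A party that \emph{complains} continues with default values and finally outputs $\bot$.
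\begin{itemize}
\item \emph{Preparation.} Before $\Pi$ starts, $v^1$ encodes $N$ copies of $\psi$ and distributes the shares. Then $v^2$ picks a uniform $j\in[N]$ and sends it to the other two, who compare what they received and complain if it differs. They send their shares of all copies but the $j$-th to $v^2$, who complains unless each passes the projection onto the encoded $\psi$. Copy $j$ is kept.
\item \emph{Gates} are applied share by share.
\item \emph{Measurements.} Each of the three measures its share and sends the result to the other two. It complains unless the three values have sum zero, and takes their slope as the result.
\item \emph{Messages.} A party sending to $v$ encodes its message and distributes the shares. A party receiving from $v$ collects the shares, complains unless they pass the projection onto the code space, and decodes.
\end{itemize}
Each $v^k$ that has not complained computes its output as $v$ would. An honest run of $\Pi'$ reproduces an honest run of the normal form.

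\paragraph{Security.}
If at most one of the three new parties is honest, hand it to the attacker. The honest parties then differ from those of $\Pi$ only by encoding, testing and decoding the messages of $v$. An attacker of $\Pi$ can do this for them, and the bound follows. If all three are honest, hand one to the attacker. So assume that exactly one, $v^k$, is dishonest, and use the registers $L,D$ for this $k$. Runs with an honest complaint contribute nothing to $V_{H'}^{\Pi'}(f)$, so we discard them.

First consider the preparation. The two honest parties keep the same copy. If $v^1$ is honest, its register $L$ is exactly in the state $\psi$. If $k=1$, then $j$ is independent of the state of $L_1,\dots,L_N$, and the attacker has no further access to these registers. Passing the test implies that $L_l$ is projected onto $\psi$ for every $l\ne j$. The $N$ projectors
\[
(I-\ket\psi\langle\psi|)_{L_j}\otimes\bigotimes_{l\ne j}\ket\psi\langle\psi|_{L_l}\qquad(j\in[N])
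\]
are mutually orthogonal. So the probability that the test passes and $L_j$ is orthogonal to $\psi$ is at most $1/N$. By the gentle measurement lemma, the unnormalized state without complaints is in both cases within trace norm $2/\sqrt N$ of $\ket\psi\langle\psi|_L\otimes\xi$. Here $\xi$ is a positive operator of trace at most 1 on the kept registers $D$ and the registers of the attacker. Replace the state by this product and normalize it. This lowers the value of the attack by at most $2/\sqrt N$. (If $\xi=0$ we are done.)

We now build an attack on $\Pi$. It prepares the normalized $\xi$, runs the given attack internally, and holds all registers $D$. The registers $L$ are the qutrits of the honest party $v$.
\begin{itemize}
\item For a gate, it applies the second factor of (\ref{eq:product}) while $v$ applies the first.
\item For an intermediate measurement, it is told the result on $L$ and measures $D$. These two results determine the messages of the honest parties. An honest party complains exactly when the value sent by $v^k$ differs from the result on $D$, and otherwise it obtains the result on $L$.
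\item For a message from an honest party to $v$, it creates $\Phi$, keeps $D$, and gives the other half to the internal attack. For a message from $v$ to an honest party, it tests whether $D$ and the share sent by $v^k$ are in the state $\Phi$. This is exactly the code-space test, and on success the decoded message is $L$.
\item For a message between $v$ and a dishonest party, it converts between $LD$ and the two honest shares, and exchanges $L$ with $v$.
\end{itemize}
The two executions coincide until an honest party complains, and after that our attack continues arbitrarily. The final measurement needs no simulation. It takes place after the last message to the other parties, and each honest member of the committee outputs either the output of $v$ or $\bot$. Our attack is thus worth at least the given one minus $2/\sqrt N$. Taking $N$ large proves Claim~\ref{cl:split}.

\section{Larger coalitions}

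Beyond the threshold, Proposition~\ref{prop:kitaev} can force a positive gain. We now show how closely that bound can be approached.

\subsection{Single outcomes}

The first result concerns dice rolling, where the cheaters may aim at any one outcome and the protocol does not know which.

\begin{Thm}\label{thm:dice}
Let $p$ have full support on $X$, and let $c_i(x)\in(0,1]$ for $i\in[n]$ and $x\in X$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, some quantum protocol samples $p$ exactly and has $V_{\{i\}}(\one_x)\le c_i(x)+\varepsilon$ for all $i,x$.
\item[(ii)] $\prod_{i=1}^n c_i(x)\ge p(x)$ for all $x$.
\end{enumerate}
The protocol can be chosen to satisfy $V_H(\one_x)\le\prod_{i\in H}c_i(x)+\varepsilon$ for all nonempty $H$ and all $x$.
\end{Thm}

\begin{proof}
Proposition~\ref{prop:kitaev} shows that (i) implies (ii). For the converse, decrease the $c_i(x)$ until equality holds in (ii). We build a plan whose nodes carry arrays $z_i(x)\in[0,1]$ such that $P(x)=\prod_iz_i(x)$ is a probability distribution. The root carries $c$. If $P$ is concentrated on one point $x$, the node is a leaf labeled $x$. In that case $z_i(x)=1$ for all $i$.

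Otherwise choose distinct $x,y$ in the support of $P$. Since $0<P(x),P(y)<1$, there are players $i,j$, possibly equal, with $z_i(x),z_j(y)\in(0,1)$. For a real number $s$, change these two entries to
\[
z_i(x)\Big(1+\frac{s}{P(x)}\Big)\qquad\text{and}\qquad z_j(y)\Big(1-\frac{s}{P(y)}\Big).
\]
This moves probability $s$ from $y$ to $x$. The values of $s$ that keep both entries in $[0,1]$ form a compact interval with 0 in its interior. Its endpoints define the two children, and we choose their probabilities so that $\E[s]=0$. In each child one more entry lies in $\{0,1\}$, and such entries never change again. So the tree is finite. Since $P$ is a martingale that starts at $p$, this is a plan for $p$.

For every $H$ and $x'$, take the guarantee $(H,\one_{x'},\phi)$ with $\phi=\prod_{l\in H}z_l(x')$. It is a guarantee because $\phi$ is affine in $s$ and equals 1 at leaves labeled $x'$. At the node above, $\phi$ can increase with $s$ only if $i\in H$, and can decrease with $s$ only if $j\in H$. So each of the two families at that node has a common player. The guarantees are compatible, all coins are exact, and (\ref{eq:plan}) gives the bounds.
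\end{proof}

Take $c_i(x)=N^{-1/n}$ for a fair $N$-sided die. Against $g$ honest players, no face can be forced with probability above $N^{-g/n}+\varepsilon$. If $g$ divides $n$, then Proposition~\ref{prop:kitaev}, applied to a partition into sets of size $g$, shows that this is optimal.

\subsection{Arbitrary objectives}

Let $\cH$ be a family of $m\ge1$ nonempty honest sets. The coalition opposing $H$ has a known objective $f_H\ge0$, for instance its total payoff in a game. A \emph{packing} is a subfamily of $\cH$ whose members are pairwise disjoint.

\begin{Thm}\label{thm:general}
Let $p$ be a distribution on $X$, and let $\tau_H>0$ for $H\in\cH$. Consider the inequalities
\begin{equation}\label{eq:packing}
\E_p\Big[\prod_{H\in K}f_H\Big]\le\prod_{H\in K}\tau_H\qquad\text{for every packing }K.
\end{equation}
If for every $\varepsilon>0$ some quantum protocol $\varepsilon$-samples $p$ with $V_H(f_H)\le\tau_H+\varepsilon$ for all $H\in\cH$, then (\ref{eq:packing}) holds. Conversely, if (\ref{eq:packing}) holds, then some classical protocol samples $p$ exactly with $V_H(f_H)\le4m\tau_H$ for all $H\in\cH$.
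\end{Thm}

The protocol lets honest sets veto an outcome that would tempt their opponents. If all sets vetoed independently, honest runs would pass too rarely. The following test charges only for vetoes by disjoint sets.

\begin{Claim}\label{cl:test}
Let $\lambda_H\ge0$ for $H\in\cH$, and let $Z=\sum_K\prod_{H\in K}\lambda_H$, summed over all packings including the empty one. There is a classical protocol with outputs pass and fail such that in an honest run all players agree, and pass with probability at least $2/(3Z)$. Under any attack on $H\in\cH$, all members of $H$ pass with probability at most $1/(1+\lambda_H)$.
\end{Claim}

The Claim is proved in the next subsection.

\medskip
\begin{proof}\textbf{of Theorem~\ref{thm:general}.}
The first statement follows from Proposition~\ref{prop:kitaev} as $\varepsilon\to0$. For the second, put
\[
\gamma_H(x)=\frac{f_H(x)}{2m\tau_H},\qquad \lambda_H(x)=\max\{\gamma_H(x)-1,\,0\}.
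\]
Let $B$ be the set of $x$ with $\gamma_H(x)>1$ for some $H$. For $x\in B$, let $Z(x)$ and $\nu(x)\ge2/(3Z(x))$ be the sum and the honest passing probability of Claim~\ref{cl:test} for the weights $\lambda_H(x)$.

For $x\in B$ some $H$ has $1+\lambda_H(x)=\gamma_H(x)$. Combining the empty packing with the packing $\{H\}$, we get $Z(x)\le\sum_{K\ne\emptyset}\prod_{H'\in K}\gamma_{H'}(x)$. By (\ref{eq:packing}),
\[
\sum_{x\in B}p(x)Z(x)\le\sum_{K\ne\emptyset}(2m)^{-|K|}\le\Big(1+\frac1{2m}\Big)^m-1<\sqrt e-1<\frac23 .
\]
Hence $\sum_{x\in B}p(x)/\nu(x)<1$, and in particular $p(B)<1$.

Player 1 sends everybody a candidate, which is $x\in B$ with probability $p(x)/\nu(x)$ and ``none'' with the remaining probability. The players run the test for the candidate, and a player who passes outputs it. Player 1 then sends everybody a sample from $p$ conditioned on $X\setminus B$. A player who has not passed outputs this sample if it lies outside $B$, and $\bot$ otherwise.

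In an honest run each $x\in B$ has probability $p(x)$, and the remaining mass is distributed correctly on $X\setminus B$. Now consider an attack on $H$. Outcomes outside $B$ contribute at most $2m\tau_H$. The members of $H$ all output $x\in B$ only if they all received the candidate $x$ and passed. Conditioned on their receiving $x$, this contributes at most $f_H(x)/(1+\lambda_H(x))\le2m\tau_H$. The total is at most $4m\tau_H$.
\end{proof}

\begin{Cor}
Let $1\le t<n$ and $r=\lfloor n/(n-t)\rfloor$. Fix $p$ and $f\ge0$ with $\|f\|_r=(\E_p[f^r])^{1/r}>0$. Then
\[
\|f\|_r\ \le\ \inf\ \max_{|H|\ge n-t}V_H(f)\ \le\ 4\binom nt\|f\|_r,
\]
where the infimum is over the quantum protocols, or over the classical protocols, that sample $p$ exactly.
\end{Cor}

\begin{proof}
Let $\cH$ consist of the sets of size $n-t$. Larger honest sets are at least as well protected. The largest packings have size $r$, and Proposition~\ref{prop:kitaev} for one of them gives the lower bound. Since $\|f\|_k\le\|f\|_r$ for $k\le r$, the choice $\tau_H=\|f\|_r$ satisfies (\ref{eq:packing}).
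\end{proof}

For the indicator of an event of probability $\rho$, the norm is $\rho^{1/r}$, as stated in the introduction.

\subsection{Proof of Claim \ref{cl:test}}

The sum $Z$ is the partition function of the hard-core model on $\cH$, in which intersecting sets exclude each other. The test is ordinary rejection sampling from this model. What makes it secure is that a rejection reveals nothing about a set that meets no other active set.

\begin{center}
\fbox{\begin{minipage}{6in}
\textbf{Veto Test with $R$ trials}
\begin{enumerate}
\item For each trial and each $H\in\cH$, the first member of $H$ independently declares $H$ \emph{active} with probability $\lambda_H/(1+\lambda_H)$. He sends this bit only to the other members of $H$.
\item Each player names to everybody the trials in which he belongs to two or more active sets. Each player selects the first trial that nobody named, and fails if there is none.
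\item Each player reports to everybody which trial he selected, and whether he belongs to an active set in it. He passes if all reports, including his own, name the same trial and no active set.
\end{enumerate}
\end{minipage}}
\end{center}

In an honest run all players agree. A trial is named by nobody exactly when its active sets form a packing, which has positive probability. Conditioned on this, the packing $K$ has probability $\prod_{H\in K}\lambda_H/Z$. So the passing probability tends to $1/Z$ as $R\to\infty$, and is at least $2/(3Z)$ for large $R$.

Now fix an attack on $H\in\cH$. Call a trial \emph{clean} if, after Step 1, no member of $H$ holds the bit ``active'' for any set other than $H$ in that trial. The bits of $H$ itself are sent only inside $H$, so the set of clean trials is independent of them. In Step 2 no member of $H$ names a clean trial, whatever the bit of $H$ in it. Therefore all messages of Step 2, and the trials selected by the members of $H$, are generated without using the bits of $H$ in the clean trials.

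All members of $H$ pass only if they select the same trial, this trial is clean, and $H$ is inactive in it. Given the first two conditions, the third has probability $1/(1+\lambda_H)$. This proves the Claim.

\end{document}
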